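# A Bounded Subteam Is Nearly Optimal in the Equal-Speed Multi-Pursuer Single-Evader Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the minimum-time game in which $p$ pursuers chase one evader in $\mathbb R^d$, with simple motion, equal maximum speeds and arbitrary capture radii. The pursuers may react to the current velocity of the evader; if the radii are positive, sampled positions suffice, at an arbitrarily small loss. Three results are proved for every state from which capture is possible. First, an explicit strategy captures within time $4B$, where $B$ is the longest survival time that the evader can secure by running straight at full speed. It is therefore optimal within a factor 4, whatever $p$, $d$ and the radii. Second, a subteam whose size depends only on $d$ and $\varepsilon$ captures within $1+\varepsilon$ times the minimum time of the whole team. For fixed $d$ and small $\varepsilon$, the worst-case size needed is $\varepsilon^{-\Theta(d)}$. Third, for fixed $d$ and $\varepsilon$ and radii at least $r>0$, a strategy optimal within a factor $1+\varepsilon$ can be computed with a number of operations polynomial in $p$ and $1+B/r$.

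Keywords: Pursuit-evasion games; minimum-time capture; switching strategies; approximation schemes.

## 1 Introduction

Capture of one evader by a team of equally fast pursuers is a basic problem in differential games [1] and a standard model of cooperation in mobile robotics [2]. The states from which the team wins have long been understood [3]. Much less is known about how quickly it can win.

For two pursuers in the plane the minimum-time problem is solved, see [4]. For larger teams, optimality results require additional conditions on the initial state [5, 6]. Parallel pursuit [3, 7, 8] and Voronoi-based pursuit [9] ensure capture of a surrounded evader. An open-loop solution is given in [10], but it is not a feedback saddle point [11]. Casini and Garulli [12] showed that parallel pursuit is optimal within a factor 2 for three pursuers in the plane with point capture, and left larger teams open. Solving the Isaacs equation on a grid has a cost exponential in $p$, and the decomposition of [13] avoids this cost only for faster pursuers.

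The starting point of this paper is another result of Casini and Garulli [14]. They identify planar states in which the whole team is no better than two of its members, and propose strategies that switch to the two-pursuer game on reaching such a state. They leave open how to minimize the overall capture time. Their reduction also suggests a question: how many pursuers matter in an *arbitrary* state?

We show that, up to any prescribed relative error, a bounded number does. The first contribution is an explicit strategy that is optimal within a factor 4 in every dimension. It comes from a flow of hyperbolic isometries. By contrast, parallel pursuit can lose a factor of order $\sqrt d$, and the switching centroid strategy of [14] can lose an unbounded factor in the plane. The second contribution is a switching strategy by which at most $(d/\varepsilon)^{Cd}$ pursuers match the whole team within a factor $1+\varepsilon$. This is a game-theoretic analogue of a coreset [15]. The third is an approximation scheme for positive radii which, for fixed $d$ and $\varepsilon$, is polynomial in $p$ and in the ratio of capture time to capture radius. Its last step is a standard discretization, as used in [16] for a different game with a fixed number of players. We do not obtain an exact minimum-time strategy, and the constants in the last two results are large.

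Section 2 formulates the game and recalls parallel pursuit. Section 3 gives the factor-4 strategy and a new switching condition. Section 4 contains the reduction to a bounded subteam and the approximation scheme. Section 5 presents examples and Section 6 concludes. Two proofs are deferred to the Appendix.

### 1.1 Notation and definitions

The transpose of a vector $x$ is $x'$ and its Euclidean norm is $\|x\|$. For real $s$, let $s_-=\max\{0,-s\}$. A $\sigma$-net of a set is a subset that comes within distance $\sigma$ of each of its points. For $\sigma\le1$, the unit sphere and the unit ball of $\mathbb R^d$ have $\sigma$-nets with at most $(3/\sigma)^d$ points. The letter $C$ denotes absolute constants.

## 2 Multi-pursuer single-evader game

The evader $E$ and the pursuers $P_1,\dots,P_p$ move in $\mathbb R^d$, $d\ge2$, according to
$$\dot E=v,\qquad \dot P_k=u_k,\qquad \|v\|\le1,\quad\|u_k\|\le1,$$
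with measurable controls. Pursuer $k$ has capture radius $r_k\ge0$, relative position $z_k=P_k-E$ and *gap* $g_k=\|z_k\|-r_k$. All gaps are initially positive, and capture occurs when one of them vanishes.

A *pursuit strategy* is a nonanticipative map from $v(\cdot)$ to the controls of the pursuers [17]. The *value* $V$ is the infimum of the times by which some strategy guarantees capture. A *subteam* is a set $S\subseteq\{1,\dots,p\}$, and $V_S\ge V$ is the value when only its members play. Strategies that observe only positions are discussed in Remark 2.

Some pursuit laws will be specified only for $\|v\|=1$ and extended *by averaging*. This means that a shorter $v$ is written as a convex combination of $\pm v/\|v\|$, or of two fixed opposite unit vectors if $v=0$. The pursuer then uses the same combination of its two responses.

### 2.1 Dominance region and parallel pursuit

Pursuer $k$ *covers* a vector $y$ if $\|y-z_k\|\le\|y\|+r_k$. Define
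$$\Delta_k=\frac{\|z_k\|^2-r_k^2}{2},\qquad W_k(y)=\frac{z_k'y+r_k\|y\|}{\Delta_k}.\tag{1}$$
Then
$$(\|y\|+r_k)^2-\|y-z_k\|^2=2\Delta_k\,(W_k(y)-1),\tag{2}$$
so $y$ is covered if and only if $W_k(y)\ge1$. Since $W_k$ is convex and positively homogeneous, the vectors not covered by pursuer $k$ form an open convex set $\mathcal K_k$ containing $0$.

The set $\mathcal K=\bigcap_k\mathcal K_k$ is the dominance region of the evader [1], in coordinates centered at $E$. Its *radius* is $B=\sup_{y\in\mathcal K}\|y\|$, and $B_S$ is the same quantity for a subteam. For $\tau>0$, one has $B\le\tau$ if and only if every vector of norm $\tau$ is covered. Equivalently,
$$1/B=\min_{\|e\|=1}\max_k W_k(e)\tag{3}$$
if the right-hand side is positive, and $B=\infty$ otherwise. Thus $B<\infty$ exactly when $E$ is interior to the convex hull of the capture balls, which is the capture condition of [14].

The following facts are classical [1, 3, 7]. We include the proof to fix the form in which they are used.

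**Proposition 1.** *Let $z_k,\Delta_k,\mathcal K,B$ refer to the initial state.*

*i) If $y\in\mathcal K$, an evader running straight to $E(0)+y$ at unit speed is not captured on $[0,\|y\|]$. Hence $V\ge B$.*

*ii) Pursuer $k$ has a strategy, called parallel pursuit, that captures no later than any time $t$ with*
$$z_k'(E(t)-E(0))+r_kt\ge\Delta_k.\tag{4}$$
*If all pursuers use it, then $\|E(t)-E(0)\|<B$ before capture.*

*Proof.* For i), at time $t\le\|y\|$ one has $\|P_k(t)-E(t)\|\ge\|y-z_k\|-t-(\|y\|-t)>r_k$.

For ii), drop the index $k$. For a unit $v$, let $\lambda=\max\{0,W(v)\}$. If $\lambda=0$, take $u=v$. Otherwise take $u=(v/\lambda-z)/(1/\lambda+r)$, a unit vector by (2). In both cases $u-v=-\lambda(z+ru)$. After averaging,
$$u-v=-\lambda(z+rw),\qquad \|w\|\le1,\qquad\lambda\ge\max\{0,(z'v+r)/\Delta\}.$$
If (4) holds, $\int\lambda$ reaches 1 by time $t$. The relative position is then $-r\int\lambda w$, whose norm is at most $r$. Finally, if $\|E(t)-E(0)\|\ge B$, this displacement is covered by some pursuer, and (4) holds for it. ∎

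Suppose that a strategy guarantees capture by time $T$ and that no capture has occurred on $[0,t]$. By part i), the radius at time $t$ satisfies
$$B(t)\le T-t.\tag{5}$$

## 3 Capture time bounds and switching conditions

In this section we show that $B$ determines $V$ up to a universal factor. We then give a condition under which $B$ and $V$ almost coincide.

Let $r\ge0$, $0<\|z\|-r<4/3$ and $\|v\|=1$. With $\Delta$ and $W$ as in (1), set
$$a=1+\tfrac65r-\tfrac45\Delta,\qquad \kappa_0=\left(\tfrac45+\tfrac65r\right)W(v)-\tfrac45v'z+\tfrac23,\qquad\kappa=\max\{0,\kappa_0\},$$
$$q=\frac{av-\kappa z}{1+(\frac65+\kappa)r},\qquad \Gamma=\Big\{x:\ -z'x\ge\Big(r+\frac{\Delta}{r+2/3}\Big)\|x\|\Big\}.\tag{6}$$
The set $\Gamma$ is a circular cone with axis $-z$ and half-aperture in $(0,\pi/2)$. Let $U(z,r,v)$ be the Euclidean projection of $q$ on $\Gamma$, extended to $\|v\|<1$ by averaging.

**Definition 1.** Given a deadline $T$, let $R(t)=\frac23(T-t)$. In the *hyperbolic pursuit strategy* (HPS), pursuer $k$ uses
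$$u_k=U(z_k/R,\ r_k/R,\ v)$$
as long as $g_k<\frac43R$. If this inequality ever fails, the pursuer stops for good.

Once the deadline is agreed, a pursuer needs no information about the others. Lemma 2 in the Appendix shows that the strategy is admissible.

**Theorem 1.** *If $B<\infty$ and $T\ge3.93B$, then HPS captures the evader by time $T$. Consequently, for all $p$, $d$ and capture radii,*
$$B\le V\le3.93\,B.$$

*Proof.* See Appendix. ∎

The idea is to regard the ball of radius $R(t)$ around the evader as a Klein model of hyperbolic space. The motion of the evader induces isometries of this model. The pursuers keep covering a sphere that is carried along by these isometries, while the model itself shrinks to a point.

**Remark 1.** The proof uses neither the dimension nor the finiteness of the team, except to know that all vectors of norm $B$ are covered. For any family of pursuers in a real Hilbert space, this is true of every norm larger than $B$. Hence $B\le V\le3.93B$ there too, and capture in bounded time can be guaranteed if and only if the dominance region is bounded.

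The next theorem provides the switching condition. It says that a crowd of nearby pursuers forces the evader to run almost straight. For $0<\varepsilon\le1/2$, set
$$\sigma=\frac{\varepsilon}{50d},\qquad\delta=\frac{\sigma^3}{2},\qquad M=(d+1)\lceil3/\sigma\rceil^d.\tag{7}$$

**Theorem 2.** *Assume that $B\le2$ and that at least $M$ pursuers have gap at most $\delta$. Then a subteam of at most $M$ pursuers captures by time $B+3\varepsilon$.*

*Proof.* Let $\mathcal N$ be a $\sigma$-net of the unit sphere with $(d+1)|\mathcal N|\le M$.

We first choose the *guards*. For $n\in\mathcal N$, the half-space $\{y:n'y\ge B\}$ misses $\mathcal K$. By Helly's theorem, and because all the $\mathcal K_k$ contain $0$, it misses the intersection of at most $d$ of them. Collecting these pursuers over all $n$ gives a subteam $G$ with
$$|G|\le d|\mathcal N|,\qquad B_G\le \frac{B}{1-\sigma^2/2}\le B+\varepsilon.\tag{8}$$
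The guards play parallel pursuit.

Next, assign to each $n\in\mathcal N$ a different pursuer outside $G$ with gap at most $\delta$. Let $Q_n$ be the point of its capture ball that is initially nearest to the evader, carried rigidly with the pursuer. Define
$$\ell(n,v)=1-\|v\|+2(v'n)_-.$$
This pursuer uses the velocity $v+\ell(n,v)n$ until $\int\ell(n,v)\,dt=\sigma^2$, and the velocity $v$ afterwards. This is admissible, because $v+2(v'n)_-n$ has norm $\|v\|$.

Suppose that there is no capture by $t_1=B+2\varepsilon\le3$, and fix a unit vector $e$. By (8) and Proposition 1,
$$\int_0^{t_1}(1-v'e)\,dt\ge\varepsilon.$$
Complete $e$ to an orthonormal basis $e,e_2,\dots,e_d$. Then
$$1-v'e\le1-\|v\|+2(v'e)_-+\sum_{i\ge2}|v'e_i|\le\ell(e,v)+\sum_{i\ge2}\big(\ell(e_i,v)+\ell(-e_i,v)\big).$$
Hence some $w\in\{e,\pm e_2,\dots,\pm e_d\}$ satisfies $\int_0^{t_1}\ell(w,v)\,dt\ge\varepsilon/(2d)=25\sigma$.

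Choose $n\in\mathcal N$ within $\sigma$ of $(w+3\sigma e)/\|w+3\sigma e\|$. Then $n'e\ge\sigma$ and $\|n-w\|\le4\sigma$. Since $\ell$ is 2-Lipschitz in its first argument,
$$\int_0^{t_1}\ell(n,v)\,dt\ge25\sigma-24\sigma\ge\sigma^2.$$
So $z=Q_n(t_1)-E(t_1)$ is within $\delta$ of $\sigma^2n$. It follows that $z'e\ge\sigma^3/2$ and $\|z\|\le2\sigma^2$. By (1), $Q_n$ covers $4\sigma e$ as a pursuer of zero radius.

As $e$ was arbitrary, the dominance region determined by the points $Q_n$ at time $t_1$ has radius at most $4\sigma$. They switch to HPS, and by Theorem 1 one of them meets the evader within a further time $16\sigma\le\varepsilon$. ∎

## 4 Switching pursuit strategies

We now show that a bounded subteam can nearly reproduce the performance of any team. It simulates a good strategy of the whole team, with each dense cluster of pursuers replaced by a few members that fan out. When the evader approaches a simulated member of a cluster, the subteam switches to the strategy of Theorem 2. The following lemma absorbs the simulation error.

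**Lemma 1.** *Let $\tau,\varepsilon,\gamma\in(0,1]$ and $\|e\|=1$. If a pursuer with gap $g\ge\gamma$ covers $\tau e$, then $y=(\tau+\varepsilon)e$ satisfies*
$$\|y-z\|\le\|y\|+r-\gamma^2\varepsilon/4.$$

*Proof.* One has $W(y)\ge1+\varepsilon$, so the left-hand side of (2) is at least $g(g+2r)\varepsilon$. Divide by $\|y\|+r+\|y-z\|\le2(2+r)$ and use $(g+2r)/(2+r)\ge\gamma/2$. ∎

**Theorem 3.** *For $0<\varepsilon\le1/2$, every team with $B<\infty$ contains a subteam $S$ such that*
$$|S|\le(d/\varepsilon)^{Cd},\qquad V_S\le(1+\varepsilon)V.$$

*Proof.* Translate and rescale so that $E(0)=0$ and $B=1/4$. Then $1/4\le V<1$ by Theorem 1. It is enough to obtain
$$V_S\le V+4\varepsilon\tag{9}$$
and then replace $\varepsilon$ by $\varepsilon/16$.

Take $\delta,M$ from (7) and set $\eta=\delta^2\varepsilon/32$. If at least $M$ pursuers have initial gap at most $\delta$, Theorem 2 gives (9). Assume that this is not the case. Discard the pursuers with initial gap larger than 2. They cannot capture by time 1, so $V$ does not change.

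*Selection.* Let $D_k(x)=\|x-P_k(0)\|-r_k$. The pursuers can be divided into at most $(d/\varepsilon)^{Cd}$ classes so that, within a class,
$$|D_k(x)-D_l(x)|\le\eta\qquad\text{for }\|x\|\le3.\tag{10}$$
Indeed, in terms of the initial data, $D_k(x)=g_k+\|x-P_k\|-\|P_k\|$ with $g_k\in(0,2]$. If $\|P_k\|\le36/\eta$, classify $(g_k,P_k)$ by a grid with cells of diameter $\eta/8$. Otherwise $D_k(x)$ is within $\eta/4$ of $g_k-x'P_k/\|P_k\|$ for $\|x\|\le3$, and we classify $(g_k,P_k/\|P_k\|)$ in the same way.

Let $\mathcal A$ be an $\eta$-net of the unit ball with $|\mathcal A|\le(3/\eta)^d$. Call a class *large* if it has at least $M|\mathcal A|$ members, and *small* otherwise. Let $S$ consist of all the small classes and of $M|\mathcal A|$ members of each large class. Then $|S|\le(d/\varepsilon)^{Cd}$. By (10) and our assumption, every member of a large class has initial gap larger than $\delta-\eta>\delta/2$.

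*First phase.* Fix $T\in(V,1]$ and a strategy of the whole team that captures by $T$. Simulate it against the actual evader, and call the simulated pursuers *virtual*. Members of small classes copy their virtual counterparts. In each large class, for each $w\in\mathcal A$, a group of $M$ selected members moves with constant velocity $w$.

Consider a virtual member $k$ of a large class at a time $t\le1$, with position $\hat P_k(t)$. Its displacement is within $\eta$ of $tw$ for some $w\in\mathcal A$. By (10), each of the $M$ real pursuers $l$ in the corresponding group satisfies
$$\big|(\|x-\hat P_k(t)\|-r_k)-(\|x-P_l(t)\|-r_l)\big|\le2\eta\qquad\text{for }\|x\|\le2.\tag{11}$$

*Switching.* The first phase ends at the first time $t_s$ at which a virtual member of a large class has gap $\delta/2$. Any virtual capture during this phase is made by a member of a small class, so it is a real capture, by time $T$.

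Suppose that no capture, real or virtual, occurs during the phase. Then $\tau=T-t_s>0$. By (11), at least $M$ real pursuers have gap at most $\delta/2+2\eta\le\delta$ at time $t_s$.

Let $e$ be a unit vector. By (5), some virtual pursuer covers $\tau e$ at time $t_s$. If its class is small, its real copy covers $y=(\tau+\varepsilon)e$. If its class is large, Lemma 1 with $\gamma=\delta/2$ shows that it covers $y$ with margin $\delta^2\varepsilon/16=2\eta$. Since $\|E(t_s)+y\|\le T+\varepsilon\le2$, a real pursuer then covers $y$ by (11). Therefore
$$B_S(t_s)\le\tau+\varepsilon\le2.$$
The subteam switches to the strategy of Theorem 2 and captures by time $t_s+\tau+4\varepsilon=T+4\varepsilon$. Since $S$ does not depend on $T$, letting $T\downarrow V$ gives (9). ∎

The subteam is selected from the initial state alone, without knowledge of an optimal strategy. The dimension of the remaining game does not depend on $p$, which leads to the following result. *Operations* are arithmetic operations, comparisons and square roots on real numbers.

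**Theorem 4.** *Fix $d$ and $\varepsilon>0$. Given a state with $B<\infty$ and all radii at least $r>0$, one can compute a time $T^*\le(1+\varepsilon)V$, and a strategy that captures by $T^*$, with a number of operations polynomial in $p$ and $1+B/r$.*

*Proof.* See Appendix. ∎

**Remark 2.** If all radii are positive, the velocity of the evader need not be observed. As in control with a guide [18], the pursuers sample $E$ with period $h$ and chase the polygonal interpolant of the samples, delayed by one period. Its velocity is known, and it stays within $h$ of $E$. Capturing it with radii $r_k-h$ therefore captures the evader. By Lemma 4 in the Appendix, applied after rescaling, the loss of time tends to zero with $h$. Thus all the upper bounds on capture time above hold for sampled-position strategies, up to an arbitrarily small loss.

## 5 Examples

The first two examples limit how far Theorems 1 and 3 can be improved. The other two compare HPS with existing strategies.

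**Example 1.** Place pursuers with common radius $r$ on a fine net of the sphere of radius $1+r$ centered at the evader. As the net is refined, $B\to1/2$ by (3). An evader that stands still is not captured before time 1. Hence the constant in Theorem 1 cannot be less than 2, in any dimension.

**Example 2.** Take $r=0$ in Example 1, with a net so fine that $B\le1/2+\varepsilon$. Add $M$ pursuers at $E-\delta e_1$, where $e_1$ is a unit vector and $M,\delta$ are as in (7). Theorem 2 gives $V\le1/2+4\varepsilon$.

If $V_S\le(1+\varepsilon)V$, then $B_S\le s:=(1+13\varepsilon)/2$, so $S$ covers $se$ for every unit vector $e$. The added pursuers cover no such vector with $e'e_1\ge0$. A pursuer at $E+n$, with $\|n\|=1$, covers $se$ only if $n'e\ge1/(1+13\varepsilon)$. This is a cap of angular radius $O(\sqrt\varepsilon)$. The caps must cover a hemisphere, so
$$|S|\ge c_d\,\varepsilon^{-(d-1)/2}$$
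for some $c_d>0$. Thus the exponent in Theorem 3 has the right order. In particular, no fixed number of pursuers is always exactly optimal, even in the plane.

**Example 3.** Let $E(0)=0$ and place $2d$ pursuers with zero radius on the coordinate axes, at distance 2 on either side. Then $\mathcal K=(-1,1)^d$, and HPS captures by time $4\sqrt d$. Now let the evader go out and back along each axis in turn, to a distance $s<1$. Under the parallel pursuit of Proposition 1, each pursuer accumulates $\int\lambda=s$ and does not capture. So the evader survives for a time arbitrarily close to $2d$.

**Example 4.** In the plane, let $E(0)=0$ and place four pursuers with radius $r<1/2$ at $(\pm1,\pm1)$. Then $B\le1$, and HPS captures by time 4.

In the switching centroid strategy of [14], the pursuers head for the origin, here at unit speed. They switch when some pair can capture the evader and no other pursuer is closer than that pair to its optimal capture point. By [14, Theorem 2], the remaining value then equals the value for that pair.

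Let the evader run along the vertical axis at unit speed until the switch. At time $t$ its distance from every pursuer is at least $\max\{t/\sqrt2,\,1-t/\sqrt2\}\ge1/2$. For any pair $i,j$ there is a unit vector $e$ with $e'z_i\le0$ and $e'z_j\le0$. By (1) and Proposition 1, the value for that pair is at least $(1-4r^2)/(8r)$. The guaranteed capture time of this strategy is therefore unbounded as $r\to0$.

## 6 Conclusions

In the equal-speed multi-pursuer single-evader game, the radius of the dominance region determines the minimum capture time within a factor 4 in every dimension, and an explicit strategy achieves this bound. A subteam of size depending only on $d$ and $\varepsilon$ is optimal within a factor $1+\varepsilon$. For positive radii and fixed dimension and accuracy, this removes the exponential dependence on the number of pursuers from the computation of near-optimal strategies.

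The best constant in Theorem 1 lies between 2 and 3.93 and remains to be determined. Other open questions are the exact exponent in Theorem 3, and whether the dependence on $B/r$ can be removed from Theorem 4.

## Appendix

### Proof of Theorem 1

Define
$$F(y,v)=-\tfrac45\big(v-(v'y)y\big)-\tfrac23y.$$
The following lemma states that the law $U$ keeps up with this vector field.

**Lemma 2.** *On the domain $r\ge0$, $0<\|z\|-r<4/3$, $\|v\|\le1$, one has $\|U\|\le1$, and $U$ is locally Lipschitz in $(z,r)$, uniformly in $v$. Moreover, let $\|y\|\le2/3$ and $\|y-z\|=\|y\|+r$, and put $e=y/\|y\|$ and $m=(y-z)/\|y-z\|$. Then*
$$m'\big(U(z,r,v)-v\big)\ge(m-e)'F(y,v).\tag{12}$$

*Proof.* Inequality (12) is affine in $(U,v)$, so all the claims are preserved by averaging. Assume therefore that $\|v\|=1$. Projection on a circular cone with half-aperture in $(0,\pi/2)$ is locally Lipschitz in the point, the axis and the aperture. This gives the regularity claim.

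Put $s=\|y\|$, $\alpha=1-v'm$, $\beta=1-v'e$ and $\chi=1-m'e$. The last three quantities lie in $[0,2]$. From $z=se-(s+r)m$ one gets
$$s\chi=-m'z-r,\qquad\Delta=(s+r)s\chi,\qquad\frac{s\beta}{s+r}=\alpha-W(v)s\chi,\tag{13}$$
$$(v'y)s\chi=(v'z)s\chi+\Delta(1-\alpha).\tag{14}$$
The first two identities and $s\le2/3$ show that $m\in\Gamma$.

Conversely, every unit vector $m\in\Gamma$ arises in this way. Define $s$ by $s+r=\Delta/(-m'z-r)$. Then $(\|z\|-r)/2\le s\le2/3$, and $y=z+(s+r)m$ has norm $s$.

Consider the nondecreasing function
$$L(\omega)=\tfrac15\alpha+\tfrac45\omega\beta-\left(\tfrac23-\tfrac45v'y\right)s\chi.$$
Since $(m-e)'v=\beta-\alpha$ and $(m-e)'y=-s\chi$, inequality (12) is equivalent to
$$1-m'U\le L(1).\tag{15}$$

We first show that $L(3s/2)\ge0$. One has $5L(3s/2)=X-v'(m+Ye)$, where
$$X=1+6s-\tfrac{10}3s\chi>0,\qquad Y=6s-4s^2\chi.$$
Using $\|m+Ye\|^2=(1+Y)^2-2Y\chi$, we obtain
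$$X^2-\|m+Ye\|^2=s\chi\left[\tfrac{16}3(3s-1)^2+s\chi\left(\tfrac{28}9-16s^2\right)\right].$$
The bracket is affine in $\chi$ and is nonnegative at $\chi=0$. At $\chi=2$ it equals $\frac89(2-3s)(12s^2-10s+3)$, which is nonnegative for $s\le2/3$. Hence $X\ge\|m+Ye\|$, and $L(3s/2)\ge0$.

Next let $\omega_1=s(1+3r/2)/(s+r)$, so that $3s/2\le\omega_1\le1$. By (13) and (14),
$$0\le L(\omega_1)=a\alpha+\tfrac45\Delta-\kappa_0s\chi\le L(1).$$
Replacing $\kappa_0$ by $\kappa$ does not increase the middle expression. It also leaves it nonnegative, because $\Delta<\frac89+\frac43r$ implies $a>0$. By the first identity in (13), the resulting expression is
$$a\alpha+\tfrac45\Delta-\kappa s\chi=\left(1+(\tfrac65+\kappa)r\right)(1-m'q).$$
The first factor on the right is at least 1. Therefore, for every unit vector $m\in\Gamma$ and its corresponding $y$,
$$0\le1-m'q\le L(1).\tag{16}$$

The projection $U$ of $q$ on $\Gamma$ satisfies $U'(q-U)=0$ and $m'U\ge m'q$ for all $m\in\Gamma$. The second property and (16) give (15). If $U\ne0$, the first property and (16), with $m=U/\|U\|$, give $\|U\|=m'q\le1$. ∎

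We now prove Theorem 1. The lower bound is Proposition 1. By Lemma 2, each measurable $v(\cdot)$ determines unique pursuer trajectories under HPS, and the resulting strategy is admissible and nonanticipative. Suppose that some $v(\cdot)$ avoids capture on $[0,T]$.

*The flow.* For $0\le t<T$, consider the equation
$$\dot x=-\frac{4}{5R}\big(v-(v'x)x\big).\tag{17}$$
Any two solutions satisfy
$$\frac{d}{dt}(1-x_1'x_2)=\frac4{5R}(v'x_1+v'x_2)(1-x_1'x_2).$$
Taking $x_1=x_2$ shows that the flow $\Phi_t$ of (17) maps the open unit ball onto itself. The identity also shows that $\Phi_t$ preserves
$$I(x_1,x_2)=\frac{1-x_1'x_2}{\sqrt{(1-\|x_1\|^2)(1-\|x_2\|^2)}},$$
which is the hyperbolic cosine of the distance in the Klein model.

Let $b=B/R(0)$. Since $T\ge3.93B$, one has $b<(3-\sqrt5)/2$, and hence $2b/(1+b^2)<2/3$. The curve $o(t)=\Phi_t^{-1}(0)$ is continuous and starts at $0$. Let $t_1$ be the first time at which $\|o(t)\|=b$, or $t_1=T$ if there is none. Put $\mathcal I=[0,t_1]\cap[0,T)$. For $\|x_0\|=b$ and $t\in\mathcal I$,
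$$\big(1-\|\Phi_t(x_0)\|^2\big)^{-1/2}=I(x_0,o(t))\le\frac{1+b^2}{1-b^2}.$$
Consequently $y(t)=R(t)\Phi_t(x_0)$ satisfies
$$\|y(0)\|=B,\qquad\|y\|\le\frac{2b}{1+b^2}R<\tfrac23R,\qquad\dot y=F(y/R,v)\quad\text{on }\mathcal I.\tag{18}$$

*Covering is preserved.* Some pursuer covers $y(0)$. We claim that it covers $y(t)$ for all $t\in\mathcal I$. Drop its index and put $f=\|y-z\|-\|y\|-r$. While $f\le0$, its gap satisfies
$$g\le2\|y\|<\tfrac43R,\tag{19}$$
so it does not stop.

If the claim fails, let $t_0<t_1$ be the largest time such that $f\le0$ on $[0,t_0]$. Then $f(t_0)=0$ and $0<g(t_0)<\frac43R(t_0)$. Consider times slightly after $t_0$ at which $f>0$. After scaling by $R$, Lemma 2 applies to $y$ with the radius $r+f$. By (18), at almost all such times,
$$\dot f=(m-e)'\dot y-m'(u-v)\le m'\Big[U\Big(\frac zR,\frac{r+f}R,v\Big)-U\Big(\frac zR,\frac rR,v\Big)\Big]\le\Lambda f,$$
where $\Lambda$ is a local Lipschitz constant. Gronwall's inequality for $\max\{f,0\}$ gives $f\le0$ on a right neighborhood of $t_0$. This contradicts the choice of $t_0$ and proves the claim.

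*Capture.* If $t_1<T$, take $x_0=o(t_1)$. Then $y(t_1)=0$ is covered, which means $\|z(t_1)\|\le r$. If $t_1=T$, take any $x_0$ of norm $b$. Then (19) gives $g(T)\le0$. In both cases capture occurs by time $T$, a contradiction. ∎

### Proof of Theorem 4

Two lemmas show that the value is stable under a small decrease of positive radii. In both, $\varepsilon,\rho\in(0,1]$.

**Lemma 3.** *If $B\le2$ and some pursuer has radius at least $\rho$ and gap at most $\varepsilon\rho/4$, then parallel pursuit captures by time $B+\varepsilon$.*

*Proof.* Let $z,r,g,\Delta$ be the initial data of that pursuer, so that $g\le\varepsilon\min\{r,1\}/4$. If there is no capture by $t=B+\varepsilon$, then $\|E(t)-E(0)\|<B$. Hence
$$z'(E(t)-E(0))+rt\ge r\varepsilon-2g\ge g(r+g/2)=\Delta,$$
which contradicts Proposition 1. ∎

**Lemma 4.** *Assume that $V<1$, that all radii are at least $\rho$, and that all gaps exceed $\gamma$, where $0<\gamma\le\varepsilon\rho/16$. If each radius is decreased by at most $\gamma^2\varepsilon/4$, the value is at most $V+2\varepsilon$.*

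*Proof.* Fix $T\in(V,1]$. Play a strategy that captures by $T$ with the original radii, until the first time $t_s<T$ at which one of the original gaps equals $\gamma$. By (5) and Lemma 1, the dominance region for the decreased radii then has radius at most $T-t_s+\varepsilon\le2$.

With the decreased radii, one pursuer has radius at least $\rho/2$ and gap at most $2\gamma\le\varepsilon\rho/8$. By Lemma 3, switching to parallel pursuit gives capture by $T+2\varepsilon$. Let $T\downarrow V$. ∎

We now prove Theorem 4.

*Computing the radius.* For any subteam, (3) can be evaluated with polynomially many operations. Indeed, on the unit sphere the $W_k$ are restrictions of affine functions. Take a minimizer with a maximal set of active indices. These functions agree on a section of the sphere that is determined by at most $d+1$ of them. Either that section has at most two points, or their common value has a unique minimum on it, or by maximality the whole section consists of minimizers. So it suffices to test $O(p^{d+1})$ candidates.

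*Reduction.* Rescale so that $B=1/4$, and assume that $\varepsilon\le10^{-3}$. We obtain $T^*\le V+8\varepsilon\le(1+32\varepsilon)V$, which is enough. Put $\rho=\min\{1,r\}$ and $\gamma=\varepsilon\rho/16$.

If some gap is at most $\gamma$, output parallel pursuit and $T^*=B+\varepsilon$, by Lemma 3. If the hypothesis of Theorem 2 holds, output its strategy and $T^*=B+3\varepsilon$. Guards satisfying (8) are found by searching through the subsets of bounded size.

Otherwise, form the subteam $S$ in the proof of Theorem 3. It has bounded size, and $V_S\le V+4\varepsilon<1$. Let $J=\lceil28/(\gamma^2\varepsilon)\rceil$ and $h=1/J$. By Lemma 4, $S$ has a strategy $\psi$ that captures by time $V_S+3\varepsilon$ with the radii $r_k-7h$.

*The finite game.* A *move* is a point of the lattice $(h^2/d)\mathbb Z^d$ of norm at most $h$. Rounding coordinates toward zero turns any vector of norm at most $h$ into a move, with error at most $h^2$. Over $2J$ rounds these errors add up to at most $2h$.

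In each round, the evader makes a move and then each member of $S$ makes one. The pursuers win at the end of a round if $\|P_k-E\|\le r_k-3h$ for some $k$. Within $2J$ rounds there are at most $(4dJ^2+1)^{d(|S|+1)}$ positions. Backward induction therefore finds the least number $j^*$ of rounds that guarantees a win, and a strategy achieving it, with a number of operations polynomial in $1/\rho$.

To bound $j^*$, apply $\psi$ to the polygonal path of the discrete evader, with one move per time $h$, and round the displacements of the pursuers. This is a strategy in the finite game because $\psi$ is nonanticipative. At the end of the round in which $\psi$ captures, the discrete distance is at most $(r_k-7h)+2h+2h=r_k-3h$. Hence
$$j^*h\le V_S+3\varepsilon+h<2.$$

*The strategy.* In the continuous game, the pursuers wait on $[0,h]$. At time $jh$ they round the latest displacement of the evader to a move, and they execute the computed response on $[jh,(j+1)h]$. At time $(j+1)h$, the evader is within $3h$ of its discrete position after round $j$. A discrete win thus gives capture by
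$$T^*=(j^*+1)h\le V_S+3\varepsilon+2h\le V+8\varepsilon.\qquad∎$$
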